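\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{lem}[prp]{Lemma}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{example}
\newenvironment{ex}[1]{\refstepcounter{example}\smallbreak\noindent
  {\bf Example \theexample{} --- #1.}}{\hfill$\Box$\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\newcommand{\averageE}{\mathbb{E}}
\newcommand{\Bset}{\mathcal{B}}
\newcommand{\Bbar}{\bar{\mathcal{B}}}

\begin{document}
\title{Minimax dual control with a single input ---\\ A short proof of the gain bound, up to a factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of an $\ell_2$-gain bound for linear systems with known state matrix, zero initial state and an unknown input vector, taken from a norm bounded set defined by a Riccati inequality. The controller is a deterministic, two-valued version of Rantzer's minimax dual controller. Under his hypothesis on $\gamma$, and with a misprint in the norm bound corrected, the cost is at most $2\gamma^2$ times the disturbance energy. His constant $\gamma^2$ is obtained under an additional explicit condition. The original theorem is thus not recovered in full, and as printed it is false. Even with the misprint corrected, its Bellman inequality can fail, and so can the gain bound for some minimizing policies. Whether some controller always attains $\gamma^2$ on the corrected model set is left open.
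\end{abstract}

\section{Introduction}

When the input vector of a system is unknown, the controller can learn it only by acting. This is the dual control problem of \cite{feldbaum}, surveyed in \cite{wittenmark,mesbah}. Worst-case gain bounds have been obtained for unknown signs and finite model sets in \cite{vinnicombe,french,finite} and, with randomized inputs, in \cite{cones,actuated}.

Rantzer \cite[Theorem~2]{source} treats a continuum of input vectors. He asserts that a randomized controller keeps the expected cost below $\gamma^2$ times the disturbance energy, and that a particular minimax policy does so. The argument uses a spectral description of the model set, the minimax theorem and a case analysis of a saddle point.

This paper replaces those steps by a short induction, but falls short of the full statement. Part of the shortfall is unavoidable. With the printed norm bound there may be no such controller (Example~\ref{ex:norm}). With the corrected bound, a minimizing policy can violate the gain bound (Example~\ref{ex:lazy}), and the Bellman inequality behind the original proof can fail for every input (Example~\ref{ex:bellman}). What remains is the existence claim for the corrected model set. Under the original hypothesis we prove it with $2\gamma^2$ in place of $\gamma^2$. We obtain $\gamma^2$ itself on an explicit parameter range, which includes the numerical example of \cite{source}. Our controller is deterministic, and the bounds hold along every trajectory.

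The idea is to fix the magnitude of the input and choose only its sign. If two models disagree about the sign, then every past input was right for one of them, so each step can be charged to that model. Their residuals therefore cannot both be small, and one of the two models can afford a wrong sign.

The minimax criterion, the input threshold and the two storage levels are taken from \cite{source}. Averaging the residuals of two models appears in \cite{finite}, and switching by residual energy in \cite{vinnicombe,french}. The factor two arises much as it does for deterministic prediction with experts \cite{littlestone}. A scalar peak-gain problem is solved without exploration in \cite{ho}. No result of these papers is used in the proofs.

\section{Notation and Preliminaries}
\label{sec:notation}

We write $|x|_S^2=x^\top Sx$, and $\|\cdot\|$ is the spectral norm. Fix $A\in\realR^{n\times n}$, $S\succ0$, $R\ge0$, $\beta\ge1$ and $\gamma>1$. Put
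\begin{align*}
  c&:=1-\gamma^{-2}, & \tau&:=1+4\|A\|^2/c,\\
  \rho&:=\beta+cR, & M&:=A^\top A-c(I-S),\\
  \epsilon&:=1/\|S^{-1}\|, & \ell(x,u)&:=|x|_S^2+Ru^2,
\end{align*}
and for $b\in\realR$, $B\in\realR^n$ let
\begin{align*}
  Q_{b,B}(x,u):=\ell(x,u)+\frac{|Ax|^2+2uB^\top Ax+bu^2}{c}.
\end{align*}
A \emph{model} is a pair $(b,B)$ with $1\le b\le\beta$, $|B|^2\le b$ and
\begin{align}
  \min_uQ_{\beta,B}(x,u)\le|x|^2\quad\text{for all }x.
  \label{eqn:ric}
\end{align}
The models form a compact set $\Bbar$, and each of them satisfies
\begin{align}
  Q_{b,B}(x,u)\ge\ell(x,u)+|Ax+Bu|^2/c.
  \label{eqn:Qlower}
\end{align}
Let $\Bset$ consist of the vectors $B$ that satisfy \eqref{eqn:ric} and $1\le|B|^2\le\beta$. This is the norm bound in \cite[Lemma~4]{source}. Section~II of that paper prints $|B|\le\beta$ instead. We assume throughout that $\Bset$ is non-empty. By \eqref{eqn:ric} and \eqref{eqn:Qlower} this forces $S\preceq I$, so $\epsilon\le1$.

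The system is
\begin{align}
  x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0.
  \label{eqn:system}
\end{align}
The accumulated cost is $J_t:=\sum_{s<t}\ell(x_s,u_s)$, and the residual of a model is
{\small\begin{align*}
  z_{b,B}(t):=\gamma^2\sum_{s<t}\Big(|x_{s+1}-Ax_s-Bu_s|^2+(b-|B|^2)u_s^2\Big).
\end{align*}
}It is a linear function of the data matrix $Z_t$, the sum of $(x_s,u_s,x_{s+1})(x_s,u_s,x_{s+1})^\top$ over $s<t$. Our inputs will have the magnitude
\begin{align*}
  \kappa(x):=\sqrt{\max\{x^\top Mx,0\}/\rho}.
\end{align*}

In this notation, \cite[Theorem~2]{source} assumes
\begin{align}
  \gamma^2\ge\tau\max\{1+R+\beta^2,\|S^{-1}\|\}
  \label{eqn:hyp}
\end{align}
and claims that some randomized law $u_t=\mu(x_t,Z_t)$ gives
\begin{align}
  \averageE J_{N+1}\le\gamma^2\sum_{t=0}^N|w_t|^2\quad\text{for all }B\in\Bset.
  \label{eqn:claim}
\end{align}
It further claims that one such law is given by the random input that attains
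\begin{align}
  \min_{\averageE u^2\ge\kappa(x)^2}\;\max_{(b,B)\in\Bbar}\averageE\big[Q_{b,B}(x,u)-z_{b,B}\big].
  \label{eqn:random}
\end{align}

Say that $u$ \emph{suits} $B$ at $x$ if $uB^\top Ax\le0$. Call $B$ and $B'$ \emph{opposite} if $(B^\top A\xi)(B'^\top A\xi)<0$ for some $\xi$ with $\kappa(\xi)>0$. Let $\lambda:=\max\{\lambda_{\max}(M),0\}$. Then $\lambda\le\|A\|^2$, so
\begin{align*}
  p_0:=1+2\big(\lambda+\sqrt{\lambda}\,\|A\|\big)/c\;\le\;\tau.
\end{align*}
The following facts are verified in the Appendix.

\begin{lem}
{\it Let $(b,B),(b',B')\in\Bbar$ and $|u|=\kappa(x)$.
\begin{itemize}
\item[(i)] $Q_{b,B}(x,u)\le p_0|x|^2$.
\item[(ii)] If $u$ suits $B$ at $x$, then $Q_{b,B}(x,u)\le|x|^2$.
\item[(iii)] If $B$ and $B'$ are opposite, then $u$ suits at least one of them at $x$.
\end{itemize}}
\label{lem:signs}
\end{lem}

\section{Main results}

For $k\ge1$, let $\mu_k(x,Z)$ be any input that attains
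\begin{align}
  \min_{u=\pm\kappa(x)}\;\max_{(b,B)\in\Bbar}\big[Q_{b,B}(x,u)-kz_{b,B}\big].
  \label{eqn:law}
\end{align}
Thus $\mu_1$ is the law \eqref{eqn:random}, restricted to deterministic inputs that meet the constraint with equality.

\begin{thm}
{\it In the setting of Section~\ref{sec:notation}, the system \eqref{eqn:system} satisfies
\begin{align}
  \sum_{t=0}^N\left(|x_t|_S^2+Ru_t^2\right)\le k\gamma^2\sum_{t=0}^N|w_t|^2
  \label{eqn:gain}
\end{align}
for all $B\in\Bset$, all $N$ and all disturbances, in each of the following cases.
\begin{itemize}
\item[(a)] $k=2$, the law is $\mu_2$, and $\gamma^2\ge\tau\|S^{-1}\|$. This condition follows from \eqref{eqn:hyp}.
\item[(b)] $k=1$, the law is $\mu_1$, and
\[\gamma^2\ge(2\max\{\tau,2\}+2)\|S^{-1}\|.\]
\item[(c)] $k=1$, \eqref{eqn:hyp} holds, and either $1+R+\beta^2\ge3\|S^{-1}\|$ or $S=I$. The law is $\mu_1$ if $\tau\ge2$, and $u\equiv0$ otherwise.
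\end{itemize}}
\label{thm:gain}
\end{thm}

Since \eqref{eqn:gain} holds for every disturbance sequence, $w_t$ may depend on $u_t$. The work is done by the next theorem.

\begin{thm}[Every residual dominates the cost]
{\it Let $k\ge1$ and $p>1$ satisfy $p\ge p_0$ and
\begin{align}
  \gamma^2\epsilon\,(1-p^{-1})+1-\epsilon\;\ge\;\frac2k\,(p-\epsilon).
  \label{eqn:pk}
\end{align}
If $x_0=0$ and $u_t=\mu_k(x_t,Z_t)$, then for all $t$
\begin{align}
  J_t+|x_t|^2\le kz_{b,B}(t)\quad\text{for all }(b,B)\in\Bbar.
  \label{eqn:inv}
\end{align}
In particular, \eqref{eqn:gain} holds for all $B\in\Bset$.}
\label{thm:inv}
\end{thm}

\medskip

\begin{pf}
First consider two models with $B$ and $B'$ opposite. At each time $s$, Lemma~\ref{lem:signs}(iii) gives $B_s\in\{B,B'\}$ such that $u_s$ suits $B_s$. By Lemma~\ref{lem:signs}(ii) and \eqref{eqn:Qlower}, the vector $y_s:=Ax_s+B_su_s$ satisfies $\ell(x_s,u_s)+|y_s|^2/c\le|x_s|^2$. The Cauchy--Schwarz estimate in Lemma~\ref{lem:step} of the Appendix turns this into
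\begin{align*}
  \ell(x_s,u_s)+p|x_{s+1}|^2-p|x_s|^2\le\tfrac k2\gamma^2|x_{s+1}-y_s|^2.
\end{align*}
Each term $\gamma^2|x_{s+1}-y_s|^2$ occurs in one of the two residuals, whose other terms are non-negative. Summing over $s<t$ gives
\begin{align}
  J_t+p|x_t|^2\le\tfrac k2\big(z_{b,B}(t)+z_{b',B'}(t)\big).
  \label{eqn:pair}
\end{align}

Now use induction. At $t=0$ both sides of \eqref{eqn:inv} vanish. Assume \eqref{eqn:inv} at time $t$. We claim that one of the inputs $u=\pm\kappa(x_t)$ satisfies
\begin{align}
  J_t+Q_{b,B}(x_t,u)\le kz_{b,B}(t)\quad\text{for all }(b,B)\in\Bbar.
  \label{eqn:safe}
\end{align}
Suppose instead that $+\kappa(x_t)$ fails for $(b,B)$ and $-\kappa(x_t)$ fails for $(b',B')$. By \eqref{eqn:inv} and Lemma~\ref{lem:signs}(ii), an input cannot fail for a model that it suits. Hence $\kappa(x_t)>0$ and $B^\top Ax_t>0>B'^\top Ax_t$, so $B$ and $B'$ are opposite. By Lemma~\ref{lem:signs}(i), both $kz_{b,B}(t)$ and $kz_{b',B'}(t)$ are less than $J_t+p|x_t|^2$. This contradicts \eqref{eqn:pair} and proves the claim.

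Since $u_t$ attains \eqref{eqn:law}, it also satisfies \eqref{eqn:safe}. Take any model and put $y:=Ax_t+Bu_t$. As $c+\gamma^{-2}=1$, convexity gives $|x_{t+1}|^2\le|y|^2/c+\gamma^2|x_{t+1}-y|^2$. Together with \eqref{eqn:Qlower} and $k\ge1$, this yields
\begin{align*}
  J_{t+1}+|x_{t+1}|^2&\le J_t+Q_{b,B}(x_t,u_t)+\gamma^2|x_{t+1}-y|^2\\
  &\le kz_{b,B}(t+1),
\end{align*}
which completes the induction. For the true $B$ and $b=|B|^2$ we have $z_{b,B}(N+1)=\gamma^2\sum_{t=0}^N|w_t|^2$, so \eqref{eqn:gain} follows.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:gain}.}
If $A=0$, then $u_t=0$ and $x_{t+1}=w_t$, so \eqref{eqn:gain} follows from $S\preceq I$. Assume therefore that $\tau>1$.

(a) Take $p=\tau$. Since $\gamma^2\epsilon\ge p$, the left side of \eqref{eqn:pk} is at least $p-\epsilon$.

(b) Take $p=\max\{\tau,2\}$. Since $\gamma^2\epsilon\ge2p+2$, the left side of \eqref{eqn:pk} is at least $2p-2/p+1-\epsilon\ge2(p-\epsilon)$.

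(c) Note that \eqref{eqn:hyp} gives $\gamma^2\ge2\tau$. Let first $\tau\ge2$. If $1+R+\beta^2\ge3\|S^{-1}\|$, then $\gamma^2\epsilon\ge3\tau\ge2\tau+2$ and (b) applies. If $S=I$, then \eqref{eqn:pk} holds with $p=\tau$ and $\epsilon=k=1$. Finally, if $\tau<2$, then $a:=\|A\|<1/2$. With $u\equiv0$, the squared gain is then at most
\[(1-a)^{-2}\le(1+2a)^2\le2\tau\le\gamma^2,\]
as required.
\end{pf*}

\section{Examples}

The first example applies Theorem~\ref{thm:inv}. The other three satisfy \eqref{eqn:hyp} and show which statements of \cite{source} cannot be kept.

\begin{ex}{The system of \cite[Section~IV]{source}}
Here $A$ is symmetric with eigenvalues $1.1$ and $0.5$, while $S=0.1I$, $R=0.01$, $\beta=4$ and $\gamma=10$. Then $\lambda=0.319$ and $p_0<3$. For $p=3$ and $k=1$, condition \eqref{eqn:pk} reads $20/3+0.9\ge5.8$. Hence $\mu_1$ achieves the gain $\gamma=10$ stated there.
\end{ex}

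\begin{ex}{The printed norm bound}
\label{ex:norm}
Let $n=1$, $A=10$, $S=100$, $R=0$, $\beta=2$ and $\gamma=50$. Both $B=2$ and $B=-2$ satisfy \eqref{eqn:ric} and $1\le|B|\le\beta$. Suppose that a causal law achieves \eqref{eqn:claim} for both. The choice $w\equiv0$ forces $u_0=0$ almost surely. Next let $w_0=1$ and $w_t=0$ for $t\ge1$. Then $x_1=1$, so the distribution of $u_1$ does not depend on $B$. Since
\[(10+2u_1)^2+(10-2u_1)^2\ge200,\]
one sign of $B$ gives $\averageE|x_2|_S^2\ge10^4>\gamma^2$. So no such law exists.
\end{ex}

\begin{ex}{A minimizing policy that fails}
\label{ex:lazy}
Let $n=1$, $A=S=\beta=1$, $R=0$ and $\gamma=4$. Then $\Bbar=\{(1,\pm1)\}$ and $\kappa(x)=|x|$. As long as all past inputs vanish, the two residuals are equal, and every $u$ with $\averageE u=0$ and $\averageE u^2=x^2$ attains \eqref{eqn:random}. Choose $u=\pm10x$ with probability $1/200$ each, and $u=0$ otherwise. Let $w_0=1$ and $w_t=0$ for $t\ge1$. For each $t\ge1$ we have $x_t=1$ with probability at least $0.99^{t-1}$. Thus $\lim_N\averageE J_N\ge100>\gamma^2$. The criterion \eqref{eqn:random} sees only two moments of the input, and these do not guarantee \eqref{eqn:claim}.
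\end{ex}

\begin{ex}{The Bellman inequality}
\label{ex:bellman}
Let $n=2$, $A=\operatorname{diag}(\sqrt{0.9},0)$, $S=I/2$, $R=0$, $\beta=1$ and $\gamma^2=10$, so that $\tau=5$. The vectors $B_\pm=(\pm1,1)/\sqrt2$ belong to $\Bset$ and are opposite. The function $\hat V$ of \cite[Theorem~3]{source} satisfies $\hat V(x,0)=5|x|^2$ and
\begin{align*}
  \hat V(v,Z)\ge\averageE\big[5|v|^2-(z_{1,B_+}+z_{1,B_-})/2\big].
\end{align*}
Start from $x=(1,0)$ and $Z=0$, and answer the input $u$ with the next state $v=(2\sqrt{0.9},\sqrt2\,u)$. After this step the bracket equals $(18+10u^2)-(9+10u^2)=9$. The Bellman inequality \cite[(8)]{source} would therefore give $5\ge0.5+9$, whatever the input. The error lies in \cite[Lemma~5]{source}, where a maximum over all opposite pairs is replaced by a maximum over pairs with $B_-=-B_+$.
\end{ex}

\section{Conclusions and Future Work}

For the model set with $|B|^2\le\beta$, a choice between two inputs gives the bound $2\gamma^2$ under \eqref{eqn:hyp}. It gives $\gamma^2$ whenever Theorem~\ref{thm:inv} applies with $k=1$. Two questions are not settled here: 1)~Does \eqref{eqn:hyp} alone guarantee that some controller achieves \eqref{eqn:claim}? 2)~If so, can that controller be found among the minimizers of \eqref{eqn:random}?

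\begin{thebibliography}{99}
\bibitem{feldbaum} A.~A. Feldbaum. Dual control theory I. {\em Avtomatika i Telemekhanika}, 21(9):1240--1249, 1960.
\bibitem{french} M.~French and S.~Trenn. $l^p$ gain bounds for switched adaptive controllers. In {\em Proc. 44th IEEE Conference on Decision and Control}, pages 2865--2870, 2005.
\bibitem{ho} D.~Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
\bibitem{littlestone} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. {\em Information and Computation}, 108(2):212--261, 1994.
\bibitem{mesbah} A.~Mesbah. Stochastic model predictive control with active uncertainty learning: A survey on dual control. {\em Annual Reviews in Control}, 45:107--117, 2018.
\bibitem{finite} A.~Rantzer. Minimax adaptive control for a finite set of linear systems. In {\em Learning for Dynamics and Control}, pages 893--904. PMLR, 2021.
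\bibitem{cones} A.~Rantzer. Minimax optimal adaptive control for systems on cones. arXiv:2511.22758, 2025.
\bibitem{actuated} A.~Rantzer. On minimax optimal dual control for fully actuated systems. arXiv:2511.22753, 2025.
\bibitem{source} A.~Rantzer. Minimax optimal dual control --- The single input case. arXiv:2604.18550, 2026.
\bibitem{vinnicombe} G.~Vinnicombe. Examples and counterexamples in finite $L_2$-gain adaptive control. In {\em Proc. 16th International Symposium on Mathematical Theory of Networks and Systems}, Leuven, 2004.
\bibitem{wittenmark} B.~Wittenmark. Adaptive dual control methods: An overview. In {\em Adaptive Systems in Control and Signal Processing}, pages 67--72, 1995.
\end{thebibliography}

\section{Appendix}

\begin{pf*}{Proof of Lemma~\ref{lem:signs}.}
By definition,
{\small\begin{align*}
  c\big(Q_{b,B}(x,u)-|x|^2\big)=x^\top Mx+2uB^\top Ax+(b+cR)u^2.
\end{align*}
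}Setting $b=\beta$ and minimizing over $u$ shows that \eqref{eqn:ric} is equivalent to
\begin{align}
  |B^\top Ax|\ge\rho\,\kappa(x)\quad\text{for all }x.
  \label{eqn:margin}
\end{align}
For $|u|=\kappa(x)$ and $b\le\beta$, the same identity gives
\begin{align*}
  c\big(Q_{b,B}(x,u)-|x|^2\big)\le2\rho\,\kappa(x)^2+2uB^\top Ax.
\end{align*}
Statement (i) follows from $\rho\,\kappa(x)^2\le\lambda|x|^2$ and $|B|^2\le\rho$. Statement (ii) follows from \eqref{eqn:margin}.

For (iii) we may assume $x^\top Mx>0$, since $u=0$ suits every vector. Put $f(\eta):=(B^\top A\eta)(B'^\top A\eta)$ and take $\xi$ with $\xi^\top M\xi>0$ and $f(\xi)<0$. Changing the sign of $\xi$ if necessary, assume $\xi^\top Mx\ge0$. Then $\eta^\top M\eta>0$ on the segment from $\xi$ to $x$, so by \eqref{eqn:margin} $f$ has no zero there. Hence $f(x)<0$, and $u$ suits $B$ or $B'$.
\end{pf*}

\begin{lem}
{\it Let $p>1$ and $k\ge1$ satisfy \eqref{eqn:pk}. If $\ell\ge\epsilon|x|^2$ and $\ell+|y|^2/c\le|x|^2$, then for all $w$
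\begin{align*}
  \ell+p|y+w|^2-p|x|^2\le\tfrac k2\gamma^2|w|^2.
\end{align*}}
\label{lem:step}
\end{lem}

\begin{pf}
Put $d:=p|x|^2-\ell\ge0$, $\alpha:=c(1-\epsilon)/(p-\epsilon)\ge0$ and $G:=k\gamma^2/2$. Since
\begin{align*}
  (1-\epsilon)d-(p-\epsilon)(|x|^2-\ell)=(p-1)(\ell-\epsilon|x|^2)\ge0,
\end{align*}
we have $|y|^2\le c(|x|^2-\ell)\le\alpha d$. By the Cauchy--Schwarz inequality,
\begin{align*}
  |y+w|^2\le\big(\sqrt{\alpha d}+|w|\big)^2\le(\alpha+G^{-1})(d+G|w|^2).
\end{align*}
It suffices to have $G^{-1}\le p^{-1}-\alpha$. Multiplied by $\gamma^2(p-\epsilon)$, this is exactly \eqref{eqn:pk}.
\end{pf}

\end{document}
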